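\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}

\title{A Graphical Characterization of Quasi-Equivalence for\\ Cyclic Linear Gaussian Models without Reciprocal Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observational data identify a cyclic linear Gaussian model only up to quasi-equivalence, the relation in which two graphs share a full-dimensional set of distributions. We characterize this relation for all directed graphs without reciprocal edges, with no restriction on longer cycles, degrees, or coefficients. Every such graph decomposes canonically into blocks, each described by an integer and a labeled undirected graph. We prove that two graphs are quasi-equivalent if and only if these descriptions agree, and that this holds exactly when the graphs impose the same polynomial equalities. The result extends the Verma--Pearl theorem to feedback models and gives a deterministic polynomial-time test. It specifies what penalized likelihood recovers, and its proof yields a complete graphical criterion for generic parameter identifiability in the same class. We also show that quasi-equivalence is not transitive once reciprocal edges or latent confounders are allowed.
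\end{abstract}

\section{Introduction}

Two directed acyclic graphs (DAGs) define the same Gaussian model exactly when they have the same skeleton and the same v-structures \citep{verma}. This theorem tells us which features of a learned graph are supported by the data. With feedback it fails in both directions. Graphs with different skeletons can be indistinguishable, and graphs with the same skeleton and v-structures can be distinguishable.

\citet{ghassami} introduced quasi-equivalence as the limit of identifiability for cyclic linear Gaussian models. \citet{khorasani} extended it to latent confounders and proved that penalized likelihood is consistent up to quasi-equivalence under identification assumptions. They verified those assumptions, for generic parameters, when the true covariance family has a latent-free representative without reciprocal edges. Even in that class, it has remained unknown which graphs the guarantee allows as output. The available structural conditions for equivalence are only sufficient \citep{amendola,johnson}, and transitivity of quasi-equivalence was left undecided \citep[Appendix~A.6]{khorasani}.

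This paper settles the question for that class and makes three contributions.
\begin{itemize}
\item We define the \emph{signature} of a graph and prove that it is a complete invariant for both quasi-equivalence and algebraic equivalence. It can be computed and compared in deterministic polynomial time (Sections~\ref{sec:sig} and~\ref{sec:main}).
\item We deduce that penalized likelihood recovers the signature, and we determine which graphs have generically identifiable parameters (Section~\ref{sec:cons}).
\item We show that quasi-equivalence is not transitive when reciprocal edges or latent confounders are present. No invariant can characterize it in those larger classes (Section~\ref{sec:scope}).
\end{itemize}
Proofs are in Appendices~\ref{app:proofs} and~\ref{app:scope}. Appendix~\ref{app:related} discusses earlier work and the origins of the techniques.

\section{Problem Setting}

\subsection{Notation and conventions}

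Graphs are directed, have vertex set $[p]$, and have no self-loops. A graph is \emph{simple} if it never contains both $i\to j$ and $j\to i$. Cycles of length three or more are allowed. The \emph{family} $S_j$ consists of $j$ and its parents. A \emph{clique} is a set of pairwise adjacent vertices, and a \emph{v-structure} is a triple $a\to k\leftarrow b$ with $a,b$ nonadjacent.

We write $\C^S$ and $\R^S$ for the vectors supported on $S$, and $e_i$ for the standard basis vectors. For vectors $u,v$, put $u\cdot v=(uv^\top+vu^\top)/2$ and $u^2=uu^\top$. A product of subspaces is the span of the products of their elements. Transposes never involve complex conjugation.

\subsection{Covariance families and equivalence}

The model of $G$ is $X=B^\top X+N$, with $N\sim\mathcal N(0,\Omega)$. Here $B$ is supported on the edges of $G$, the matrix $I-B$ is invertible, and $\Omega$ is positive diagonal. Let $\M(G)$ be the set of resulting covariance matrices and $V(G)$ its real Zariski closure. The precision matrix is
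\begin{equation}\label{eq:prec}
K=QQ^\top=\sum_jq_j^2,\qquad Q=(I-B)\Omega^{-1/2},\qquad q_j\in\R^{S_j}.
\end{equation}
Up to column signs, every invertible real $Q$ with these supports and a nonzero diagonal occurs.

\begin{definition}[Equivalence]
Graphs $G$ and $H$ are \emph{quasi-equivalent}, written $G\cong H$, if
\[
\dim(\M(G)\cap\M(H))=\dim\M(G)=\dim\M(H).
\]
They are \emph{algebraically equivalent} if $V(G)=V(H)$.
\end{definition}

The set $V(G)$ is irreducible and has the dimension of $\M(G)$ \citep[Section~3.1]{khorasani}. Quasi-equivalence therefore implies algebraic equivalence. For a simple graph the dimension is $p+|E(G)|$ \citep{amendola}.

\section{Atoms, Blocks, and the Signature}\label{sec:sig}

Throughout this section, $G$ is simple.

\subsection{Atoms}

\begin{definition}[Modules and atoms]
A \emph{module} is a nonempty vertex set $Z$ such that $G[Z]$ is strongly connected, $G[Z]$ has no v-structure, and all vertices of $Z$ have the same set $P_Z$ of parents outside $Z$. An \emph{atom} is a maximal module. An atom $Y$ \emph{heads} a set $c$ if $c\subseteq Y\cup P_Y$ and $c\cap Y$ is a nonempty clique. We write $\pi(Z)$ for the atom that heads $P_Z$, when there is one.
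\end{definition}

Every single vertex is a module. A singleton atom $\{y\}$ heads $c$ exactly when $y\in c\subseteq S_y$.

\begin{lemma}[Forest of atoms]\label{lem:atoms}
The atoms partition $[p]$ and can be found in polynomial time. Each set is headed by at most one atom, and the map $\pi$ has no cycles.
\end{lemma}

\subsection{Blocks and their graphs}

The \emph{level} of an atom is
\[
m(Z)=\min\{|P_Y|:Y=Z,\ \pi(Z),\ \pi^2(Z),\ldots\}.
\]
The atom is a \emph{root} if $|P_Z|=m(Z)$, and is \emph{attached} otherwise. An attached atom satisfies $|P_Z|>m(Z)=m(\pi(Z))$. Linking every attached atom $Z$ to $\pi(Z)$ arranges the atoms in trees, each with one root. The union $D$ of the atoms in one tree is a \emph{block}. Its level $m$ is their common level.

Let $\widetilde P$ be a fresh copy of the $m$ outside parents of the root. The \emph{block graph} $\Gamma_D$ has vertex set $D\sqcup\widetilde P$, and each vertex is labeled by the variable it represents. The copy is needed because feedback can place a parent of the root inside $D$. Each label thus occurs at most twice.

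For the root, put $\widetilde P_Z=\widetilde P$. For an attached atom $Z$ with $Y=\pi(Z)$, let $\widetilde P_Z$ consist of the vertices of $Y\cup\widetilde P_Y$ whose labels lie in $P_Z$. The undirected edges of $\Gamma_D$ are all pairs in $\widetilde P$, the adjacent pairs within each atom $Z\subseteq D$, and all pairs between $Z$ and $\widetilde P_Z$.

\begin{definition}[Signature]
The \emph{signature} of $G$ is the multiset of pairs $(m,\Gamma_D)$ over all blocks $D$. Each block graph is taken up to label-preserving isomorphism.
\end{definition}

The signature records neither the edge directions nor which vertices of $\Gamma_D$ form $\widetilde P$.

\section{Main Results}

\subsection{Characterization of equivalence}\label{sec:main}

\begin{theorem}[Complete graphical invariant]\label{thm:main}
For simple directed graphs $G$ and $H$ on $[p]$, the following are equivalent:
\begin{enumerate}
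\item[(i)] $G$ and $H$ are quasi-equivalent;
\item[(ii)] $G$ and $H$ are algebraically equivalent;
\item[(iii)] $G$ and $H$ have the same signature.
\end{enumerate}
These conditions can be tested in deterministic polynomial time.
\end{theorem}

In particular, quasi-equivalence is an equivalence relation on simple graphs. The full-dimensional overlap assumption of \citet{khorasani} also holds for every pair of simple graphs, at every true covariance.

To prove that (iii) implies (i), we observe that a block contributes to \eqref{eq:prec} a matrix of corank $m$ supported on $\Gamma_D$. Disjoint paths between two choices of $\widetilde P$ produce an open set of such matrices that both choices can realize.

The main work is to show that (ii) implies (iii). We take a generic normal vector $W$ to the variety of precision matrices and study the kernels of its principal submatrices. Their union depends only on the variety and $W$. We prove that it has a forest structure indexed by the atoms, read one block from it, remove that block, and repeat.

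\subsection{Structure learning and parameter identification}\label{sec:cons}

Let $s_n(H)$ be the infimum over $\M(H)$ of the Gaussian negative log-likelihood of $n$ observations, plus $\frac12|E(H)|\log n$.

\begin{corollary}[Recovery of the signature]\label{cor:learn}
Let the data be i.i.d.\ from a simple graph $G$. For almost every choice of its parameters, with probability tending to one, every minimizer of $s_n$ over simple graphs has the signature of $G$.
\end{corollary}

No finer feature of the graph is identifiable for almost all parameters, because any two graphs with the same signature share a full-dimensional set of distributions.

Call the parameters of $G$ \emph{generically identifiable} if almost every admissible $(B,\Omega)$ is the only admissible pair with its covariance matrix.

\begin{theorem}[Parameter identifiability]\label{thm:ident}
The parameters of a simple graph are generically identifiable if and only if all its atoms are singletons. In any simple graph, the incoming coefficients and noise variance of each singleton atom are generically identifiable.
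\end{theorem}

\subsection{Scope of the characterization}\label{sec:scope}

\begin{proposition}[Failure of transitivity]\label{prop:nontrans}
There are graphs $G_1,G_2$ with exogenous latent confounders that are each quasi-equivalent to a complete DAG but are not quasi-equivalent to each other. There are also such graphs with reciprocal edges and no latent variables.
\end{proposition}

In the first statement, $\M(G_i)$ is the covariance family of the observed variables. In both statements $V(G_1)=V(G_2)$, so (ii) no longer implies (i).

\section{Examples}

Write $K_S$ for the complete graph labeled by $S$.

\paragraph{No v-structures.}
All levels are zero, and the block graphs are the connected components of the skeleton. For instance, all tournaments on $[p]$ are quasi-equivalent.

\paragraph{Singleton blocks.}
If each block is a single vertex, the signature consists of the pairs $(|S_j|-1,K_{S_j})$. The equivalent simple graphs are then those with the same multiset of families. They arise by reversing disjoint cycles, as in the non-Gaussian model of \citet{lacerda}.

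\paragraph{Different skeletons.}
Let $G$ have the cycle $1\to2\to3\to1$, edges from $4$ to each of $1,2,3$, and the edges $3\to5$, $6\to5$, $5\to4$. Let $H$ have the complete DAG with order $3,1,2,4$ and the edges $4\to5$, $5\to3$, $6\to3$. The graphs have different skeletons, atoms, and families. Both have the signature
\[
(0,K_{\{6\}}),\quad(1,K_{\{4,5\}}),\quad(1,K_{\{1,2,3,4\}}),\quad(2,K_{\{3,5,6\}}),
\]
so $G\cong H$.

\paragraph{The same skeleton and v-structures.}
Start with $1\to3\leftarrow2$ and $3\to4$. Adding $1\to4$ gives blocks of levels $0,0,2,2$. Adding $4\to1$ instead gives levels $0,1,1,2$. The two graphs are not quasi-equivalent.

\section{Conclusion}

The signature is exactly the graphical information that generic Gaussian observations carry about a directed graph without reciprocal edges. Our theorem concerns full-dimensional overlap and does not decide equality of the real covariance families. It applies to a confounded graph only when that graph has a simple latent-free representative. By Proposition~\ref{prop:nontrans}, an invariant for general confounded graphs would have to describe a different relation, such as algebraic equivalence.

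\begin{thebibliography}{99}\small
\bibitem[Am\'endola et~al.(2020)]{amendola} C.~Am\'endola, P.~Dettling, M.~Drton, F.~Onori, and J.~Wu. Structure learning for cyclic linear causal models. \emph{UAI}, 2020.
\bibitem[Boushehrian et~al.(2026)]{boush} A.~Boushehrian, S.~Salehkaleybar, and N.~Kiyavash. Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781, 2026.
\bibitem[Chiantini and Ciliberto(2002)]{cc} L.~Chiantini and C.~Ciliberto. Weakly defective varieties. \emph{Trans. Amer. Math. Soc.}, 354, 2002.
\bibitem[Connelly(2005)]{connelly} R.~Connelly. Generic global rigidity. \emph{Discrete Comput. Geom.}, 33, 2005.
\bibitem[Dai et~al.(2026)]{dai} H.~Dai, I.~Albrecht, P.~Spirtes, and K.~Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780, 2026.
\bibitem[Drton et~al.(2011)]{dfs} M.~Drton, R.~Foygel, and S.~Sullivant. Global identifiability of linear structural equation models. \emph{Ann. Statist.}, 39, 2011.
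\bibitem[Eisenbud et~al.(2006)]{eghp} D.~Eisenbud, M.~Green, K.~Hulek, and S.~Popescu. Small schemes and varieties of minimal degree. \emph{Amer. J. Math.}, 128, 2006.
\bibitem[Ghassami et~al.(2020)]{ghassami} A.~Ghassami, A.~Yang, N.~Kiyavash, and K.~Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. \emph{ICML}, 2020.
\bibitem[Johnson and Semnani(2025)]{johnson} J.~Johnson and P.~Semnani. Characteristic imsets for cyclic linear causal models and the Chickering ideal. arXiv:2506.13407, 2025.
\bibitem[Khorasani et~al.(2026)]{khorasani} S.~Khorasani, A.~Najar, S.~Salehkaleybar, and N.~Kiyavash. Differentiable structure learning for cyclic linear Gaussian models with latent confounders. arXiv:2609.38618, 2026.
\bibitem[Lacerda et~al.(2008)]{lacerda} G.~Lacerda, P.~Spirtes, J.~Ramsey, and P.~Hoyer. Discovering cyclic causal models by independent components analysis. \emph{UAI}, 2008.
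\bibitem[Lov\'asz et~al.(1989)]{lss} L.~Lov\'asz, M.~Saks, and A.~Schrijver. Orthogonal representations and connectivity of graphs. \emph{Linear Algebra Appl.}, 114/115, 1989.
\bibitem[Manteuffel(1980)]{manteuffel} T.~Manteuffel. An incomplete factorization technique for positive definite linear systems. \emph{Math. Comp.}, 34, 1980.
\bibitem[Richardson(1996)]{richardson} T.~Richardson. A polynomial-time algorithm for deciding Markov equivalence of directed cyclic graphical models. \emph{UAI}, 1996.
\bibitem[van Ommen(2024)]{ommen} T.~van Ommen. Efficiently deciding algebraic equivalence of bow-free acyclic path diagrams. \emph{UAI}, 2024.
\bibitem[van Ommen and Mooij(2017)]{om} T.~van Ommen and J.~Mooij. Algebraic equivalence of linear structural equation models. \emph{UAI}, 2017.
\bibitem[Verma and Pearl(1990)]{verma} T.~Verma and J.~Pearl. Equivalence and synthesis of causal models. \emph{UAI}, 1990.
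\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:atoms}}

Start with the partition $\{[p]\}$, and split a part $C$ whenever one of these rules applies.
\begin{enumerate}
\item If $G[C]$ is not strongly connected, split it into its strong components.
\item If $x\notin C$ is a parent of some but not all of $C$, split off the children of $x$.
\item If $G[C]$ has a v-structure $a\to k\leftarrow b$, split off the common children of $a$ and $b$.
\end{enumerate}
The first two rules do not split a module $Z\subseteq C$. For the third, suppose $Z$ contains a common child of $a$ and $b$. They are not both in $Z$, since $G[Z]$ has no v-structure. If exactly one were in $Z$, the other would be in $P_Z$ and they would be adjacent. So both lie in $P_Z$, and $Z$ is not split. After fewer than $p$ splits all parts are modules, so they are the atoms.

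If distinct atoms $Y,Y'$ head $c$, take $y\in c\cap Y$ and $y'\in c\cap Y'$. Then $y\in P_{Y'}$ and $y'\in P_Y$, contradicting simplicity.

Suppose $\pi$ has a cycle, and let $C$ be the union of its atoms. There are at least two of them, and $G[C]$ is strongly connected. Since $P_Z\subseteq\pi(Z)\cup P_{\pi(Z)}$, all vertices of $C$ have the same parents outside $C$. Let $a,b\in C$ be parents of a vertex in an atom $Z\subseteq C$. If one lies in $Z$, they are adjacent. Otherwise follow $\pi$ to the first atom $Y$ containing one of them. Both belong to a set headed by $Y$, so again they are adjacent. Thus $C$ is a module, contradicting maximality. \qed

\subsection{Equal signatures imply quasi-equivalence}\label{app:suff}

Call a real square matrix $A$ \emph{dominant} if $A_{jj}>\sum_{i\ne j}|A_{ij}|$ for every $j$.

\begin{lemma}[Dominant factorization]\label{lem:dom}
Consider a simple graph without v-structures. Every symmetric dominant $K$ that vanishes on nonadjacent pairs equals $QQ^\top$ for a dominant $Q$ with $q_j\in\R^{S_j}$.
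\end{lemma}

\begin{proof}
The map $Q\mapsto QQ^\top$ takes values in the space $\mathcal L$ of symmetric matrices vanishing on nonadjacent pairs. Its domain has the dimension of $\mathcal L$. Suppose $W\in\mathcal L$ is orthogonal to the image of its differential at a dominant $Q$. Then $(Wq_j)_i=0$ for $i\in S_j$. Applied to an entry $W_{ij}$ of largest absolute value, with $i\in S_j$, this equation and dominance give $W=0$. The map is therefore open on dominant matrices.

Next fix a dominant $Q$, put $K=QQ^\top$, and fix $j$. Define a vector $s$ by $s_j=1$, by $s_i=-\operatorname{sign}Q_{ij}$ on the parents of $j$, and by $s_i=0$ on vertices not adjacent to $j$. Determine its entries on the children $k$ of $j$ by the equations $s^\top q_k=0$. This system is dominant, so it has a solution, and examining a largest entry shows that all $|s_k|\le1$. Hence
\[
Q_{jj}\Bigl(Q_{jj}-\sum_{i\ne j}|Q_{ij}|\Bigr)=s^\top Ke_j\ge K_{jj}-\sum_{i\ne j}|K_{ij}|.
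\]
Also $\|Q\|_F^2=\operatorname{tr}K$. So if such matrices $K$ converge to a dominant matrix, a subsequence of their factors converges to a dominant factor. Within the convex set of dominant matrices in $\mathcal L$, those with a dominant factor form an open and closed set containing $I$.
\end{proof}

Now suppose $G$ and $H$ have the same signature.

\paragraph{1. Lifting a block.}
Let $D$ be a block of level $m$, with graph $\Gamma$. For $j$ in an atom $Z\subseteq D$, put $\widetilde S_j=(S_j\cap Z)\cup\widetilde P_Z$. By induction from the root, $\widetilde P_Z$ and $\widetilde S_j$ are cliques of $\Gamma$. Labels identify $\widetilde S_j$ with $S_j$. The columns $q_j$, $j\in D$, thus lift to a matrix $\widetilde Q$ with rows indexed by $V(\Gamma)$. Adding rows and columns with equal labels turns $\widetilde Q\widetilde Q^\top$ into $\sum_{j\in D}q_j^2$. Each edge of $\Gamma$ not inside $\widetilde P$ corresponds to one edge of $G$ into $D$, so
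\begin{equation}\label{eq:count}
\sum_{j\in D}|S_j|=|V(\Gamma)|+|E(\Gamma)|-\binom{m+1}{2}.
\end{equation}
In particular, $\dim\M(G)=\dim\M(H)$.

\paragraph{2. Matrices realized by a block.}
Let $\mathcal Y$ be the set of real symmetric matrices indexed by $V(\Gamma)$ that vanish on nonadjacent pairs and have corank at least $m$. It contains every $\widetilde Q\widetilde Q^\top$. Let $\mathcal O_D\subseteq\mathcal Y$ consist of those $K$ for which $\Delta K_{DD}\Delta$ is dominant for some positive diagonal $\Delta$. This set is open in $\mathcal Y$.

We claim that each $K\in\mathcal O_D$ equals $\widetilde Q\widetilde Q^\top$ with all $\widetilde Q_{jj}\neq0$. The sets $\widetilde S_j\cap D$ are the families of a simple graph without v-structures, with skeleton $\Gamma[D]$. Lemma~\ref{lem:dom} gives an invertible factor $\widetilde Q_{DD}$ of $K_{DD}$ with these supports and positive diagonal. For $x\in\widetilde P$, define row $x$ as $(\widetilde Q_{DD}^{-1}K_{Dx})^\top$. The neighbors of $x$ in $D$ form the set $C=\{j:x\in\widetilde S_j\}$. For $j\in C$, the clique $\widetilde S_j\cap D$ lies in $C$. So $\widetilde Q_{DD}$ maps $\R^C$ onto itself, and row $x$ has the required support. The corank condition forces agreement on $\widetilde P\times\widetilde P$, proving the claim.

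\paragraph{3. A common open set.}
Let $D'$ be the matching block of $H$. Identify its graph with $\Gamma$, and let $\widetilde P'=V(\Gamma)\setminus D'$. Each atom is completely joined to an earlier clique of size at least $m$, so deleting $k<m$ vertices leaves $\Gamma$ connected. By Menger's theorem there are $m$ vertex-disjoint paths from $\widetilde P$ to $\widetilde P'$, possibly of length zero.

Let $K^*$ be the direct sum of the Laplacians of these paths and an identity matrix on the other vertices. Then $K^*\in\mathcal Y$. Each path has exactly one vertex in $\widetilde P$, so $K^*_{DD}$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative. Taking $\Delta=\operatorname{diag}((K^*_{DD})^{-1}\mathbf 1)$ shows that $K^*\in\mathcal O_D$. By symmetry, $K^*\in\mathcal O_{D'}$.

The real matrices $Q$ for $G$ whose blocks all satisfy $\widetilde Q\widetilde Q^\top\in\mathcal O_D\cap\mathcal O_{D'}$ thus form a nonempty open set. Almost all of them are admissible. For those, Step~2 applied to $H$ shows that $QQ^\top$ is also a precision matrix of $H$. An open parameter set has a full-dimensional image, so $G\cong H$. \qed

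\subsection{Kernels of a generic normal vector}

We now work over $\C$. Fix a simple graph $G$ and a nonempty union $J$ of its blocks. Until Appendix~\ref{app:final}, only atoms contained in $J$ are considered. For $Q=(q_j)\in\prod_{j\in J}\C^{S_j}$, put
\[
\phi(Q)=\sum_{j\in J}q_j^2,\qquad T_Q=\sum_{j\in J}q_j\cdot\C^{S_j}.
\]
Let $\mathcal V(G,J)$ be the Zariski closure of the image of $\phi$. The space $T_Q$ is the image of the differential. By simplicity, the sum defining it is direct at $Q_0=(e_j)_{j\in J}$. Hence $\dim\mathcal V(G,J)=\sum_{j\in J}|S_j|$.

Pair symmetric matrices by the trace form. Let $\mathcal N$ be the set of pairs $(Q,W)$ for which that sum is direct and $W\perp T_Q$. The second condition says that $(Wq_j)_{S_j}=0$ for all $j$. Thus $\mathcal N$ is a vector bundle over a Zariski-open set, and is smooth and irreducible. Define
\[
L(S)=\{l\in\C^S:(Wl)_S=0\},\qquad L_j=L(S_j),\qquad F=\bigoplus_{j\in J}q_j\cdot L_j.
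\]
Note that $q_j\in L_j$, and that $L(S)\cap\C^c\subseteq L(c)$ for $c\subseteq S$.

A statement is \emph{generic} if it holds on a dense Zariski-open subset of $\mathcal N$. We always restrict to the set where every $L(S)$ has its minimum dimension, so that these spaces vary holomorphically. The properties proved below are constructible. Each is therefore generic as soon as every dense Zariski-open set contains a point where it holds.

\begin{lemma}[First and second derivatives]\label{lem:contact}
Generically, the following hold.
\begin{enumerate}
\item[(a)] $F=\sum_{S\subseteq[p]}L(S)\cdot L(S)$. In particular, $F$ depends only on $W$.
\item[(b)] Choose $R_j\subseteq S_j$ with $\C^{S_j}=L_j\oplus\C^{R_j}$, and put $W_j=W_{R_jR_j}$. For every $\omega\in F^\perp$, there is one linear functional on $F$ whose value at $l^2$ is $(\omega l)_{R_j}^\top W_j^{-1}(\omega l)_{R_j}$ for all $j$ and all $l\in L_j$.
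\end{enumerate}
\end{lemma}

\begin{proof}
A pair $(\dot Q,\omega)$ is tangent to $\mathcal N$ when $(\omega q_j+W\dot q_j)_{S_j}=0$ for all $j$. These equations can be solved for $\dot Q$ exactly when $\omega\perp F$. Each $\omega\in F^\perp$ is thus the velocity of $W(t)$ along a curve in $\mathcal N$.

Extend $l\in L(S)$ to a kernel vector $l(t)$ along that curve. Differentiation gives $(\omega l+W\dot l)_S=0$. Pairing with $l'\in L(S)$ gives $l'^\top\omega l=0$. Hence $l\cdot l'\in F$, which proves (a).

Differentiating twice and pairing with $l$ gives
\[
l^\top\ddot Wl=-2\,\dot l^\top\omega l=2\,\dot l^\top W\dot l.
\]
For $S=S_j$, we may reduce $\dot l$ modulo $L_j$ to a vector in $\C^{R_j}$. The matrix $W_j$ is invertible, and the reduced vector is $-W_j^{-1}(\omega l)_{R_j}$. Pairing with $\ddot W/2$ is therefore the functional in (b).
\end{proof}

For an atom $Z$, let $b_i$, $i\in Z$, be the columns of $Q_{\cdot Z}Q_{ZZ}^{-1}$. Then $b_i\in e_i+\C^{P_Z}$. Define
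\[
E_Z=\spn\{b_i:i\in Z\},\qquad N_Z=L(P_Z),\qquad A_Z=E_Z\oplus N_Z.
\]
Let $F_Z$ be the span of the products $b_i\cdot b_k$ with $i,k\in Z$ equal or adjacent.

The products $q_j\cdot b_i$, for $j\in Z$ and $i\in S_j\cap Z$, are independent elements of $T_Q$. They lie in $F_Z$ because $S_j\cap Z$ is a clique, and their number is $\dim F_Z$. So they span $F_Z$, and $F_Z\subseteq T_Q$. Also $E_Z\cdot\C^{P_Z}\subseteq T_Q$. For a clique $c\subseteq Z$, we have $\C^{c\cup P_Z}=\spn\{b_i:i\in c\}\oplus\C^{P_Z}$. It follows that
\begin{equation}\label{eq:atom}
L(c\cup P_Z)=\spn\{b_i:i\in c\}\oplus N_Z,\qquad F=\sum_Z(F_Z+E_Z\cdot N_Z).
\end{equation}

\subsection{Degeneration to coordinate subspaces}

\begin{lemma}[Cycles lie in atoms]\label{lem:limit}
There are sets $\Lambda_j$, with $j\in\Lambda_j\subseteq S_j\cap J$, such that every dense Zariski-open subset of $\mathcal N$ contains a sequence along which $Q\to Q_0$ and $L_j\to\C^{\Lambda_j}$. The strong components of the graph $G_\Lambda$ on $J$ with families $\Lambda_j$ are the atoms.
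\end{lemma}

\begin{proof}
\textbf{1. Existence of the limit.}
Consider all limits of $(L_j)_j$ along generic sequences with $Q\to Q_0$. They form a nonempty closed subset of a product of Grassmannians. By continuity, this set is unchanged if the sequences are confined to a smaller dense open set. For an invertible diagonal $\Delta$, the substitution
\[
(Q,W)\mapsto(\Delta Q\Delta_{JJ}^{-1},\ \Delta^{-1}W\Delta^{-1})
\]
fixes $Q_0$ and sends each $L(S)$ to $\Delta L(S)$. The set of limits is therefore invariant under $\Delta$. Taking $\Delta=\operatorname{diag}(t,t^2,\ldots,t^p)$ and letting $t\to0$ produces a limit of the form $(\C^{\Lambda_j})_j$. Since $q_j\to e_j$, we have $j\in\Lambda_j$.

Along a corresponding sequence, $F\to F_0=\bigoplus_je_j\cdot\C^{\Lambda_j}$. Lemma~\ref{lem:contact}(a) gives $\C^{\Lambda_j}\cdot\C^{\Lambda_j}\subseteq F_0$. Hence $\Lambda_j\subseteq J$, and $G_\Lambda$ has no v-structure. Put $R_j=S_j\setminus\Lambda_j$. We show that $R_j$ is constant along every directed cycle of $G_\Lambda$.

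\textbf{2. A polynomial with bounded coefficients.}
For each pair $(x,k)$ with $x\in R_k$, choose $\omega^{xk}\in F^\perp$ converging to $e_xe_k^\top+e_ke_x^\top\in F_0^\perp$. For $l\in L_j$, let $a_j(l)$ be the matrix with rows $(x,k)$, columns $y\in R_j$, and entries $(\omega^{xk}l)_y$. If $l\to e_i$, this entry tends to one when $\{x,k\}=\{y,i\}$, and to zero otherwise.

By Lemma~\ref{lem:contact}(b) and polarization in $\omega$, there is a linear map $\beta$ on $F$ with
\[
\beta(l^2)=a_j(l)W_j^{-1}a_j(l)^\top\qquad(l\in L_j).
\]
Define the polynomial $\Psi(\Theta)=\det\beta(\Theta)\prod_k\det W_k$ on $F$. For $l_k\in L_k$, the concatenated matrix $[a_k(l_k)]_{k\in J}$ is square, and
\begin{equation}\label{eq:psi}
\Psi\Bigl(\sum_kl_k^2\Bigr)=\bigl(\det[a_k(l_k)]_{k\in J}\bigr)^2.
\end{equation}
In particular, $\Psi(\phi(Q))\to1$.

Choose convergent bases of $F$ and of the $L_k$. The maps $(l_k)\mapsto\sum_kl_k^2$ converge to a map whose differential at $(e_k)$ is invertible. By the inverse function theorem, their images of a fixed bounded set eventually contain a fixed ball. By \eqref{eq:psi}, the polynomials $\Psi$ are uniformly bounded on that ball. Their degree is fixed, so their coefficients are bounded.

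\textbf{3. Going around a cycle.}
For an edge $i\to j$ of $G_\Lambda$, choose $l\in L_j$ with $l\to e_i$, and set $\Theta_{ij}=\phi(Q)-q_i^2+l^2$. Then $\Theta_{ij}-\phi(Q)\to0$, so Step~2 gives $\Psi(\Theta_{ij})\to1$.

Let $A_{ij}$ be the matrix $[a_k(q_k)]_k$ with its $i$th block replaced by $a_j(l)$. The matrix $\beta(\Theta_{ij})$ factors through $A_{ij}$ and is eventually invertible. Hence $|R_j|\ge|R_i|$. Along a directed cycle these sizes are all equal, and then
\[
\Psi(\Theta_{ij})=(\det A_{ij})^2\,\frac{\det W_i}{\det W_j}.
\]
Multiply over the cycle. The determinants of the $W_k$ cancel, so every $A_{ij}$ on the cycle has an invertible limit. For $x\in R_i$, row $(x,i)$ of that limit is zero in every block $k\ne i$, by simplicity. It is nonzero in the replaced block only if $x\in R_j$. Thus $R_i=R_j$.

\textbf{4. The strong components.}
Let $C$ be a strong component of $G_\Lambda$. Its vertices share one set $R_j$, which is disjoint from $C$ because $j\notin R_j$. So $G[C]=G_\Lambda[C]$. If $i\to j$ lies in $C$ and $z\in\Lambda_j\setminus C$, then $z$ and $i$ are adjacent in $G_\Lambda$. The edge must be $z\to i$, since $z\notin C$. By strong connectivity, $\Lambda_j\setminus C$ is also constant on $C$. Hence $C$ is a module.

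Conversely, for $j$ in an atom $Z$, \eqref{eq:atom} and $b_i\to e_i$ give $S_j\cap Z\subseteq\Lambda_j$. Each atom therefore lies in a strong component, and equals it by maximality.
\end{proof}

\subsection{The forest structure of the kernels}

The next lemma passes from an acyclic limit to exact inclusions before the limit. The order it produces need not be a topological order of the limiting graph.

\begin{lemma}[Ordering subspaces]\label{lem:order}
Let $(\Lambda_j)_{j\in J}$ be the families of an acyclic graph on $J$. Consider a sequence of subspaces $U_j\to\C^{\Lambda_j}$, hyperplanes $U_j^0\subset U_j$, and vectors $b_j\to e_j$ in the \emph{cells} $C_j=U_j\setminus U_j^0$. Suppose that the cells are pairwise disjoint and that $F^+=\sum_jb_j\cdot U_j$ contains every $U_j\cdot U_j$. Then, for all late terms of the sequence:
\begin{enumerate}
\item[(a)] $J$ can be ordered so that each nonzero $U_j^0$ lies in some earlier $U_i$;
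\item[(b)] every nonzero $l$ with $l^2\in F^+$ lies in a cell.
\end{enumerate}
\end{lemma}

\begin{proof}
First, (a) implies (b). By (a), each $U_k\setminus\{0\}$ is covered by the cells $C_i$ with $i\le k$, and $U_k\subseteq\spn\{b_i:i\le k\}$. Write $l^2=\sum_jb_j\cdot u_j$ with $u_j\in U_j$, and let $k$ be last with $u_k\ne0$. Take a linear form $\xi$ with $\xi(b_k)=1$ and $\xi(b_i)=0$ for $i<k$. Contracting with $\xi$ gives $2\xi(l)l=u_k+\xi(u_k)b_k$. The right side is a nonzero vector of $U_k$, so $l\in U_k$.

We prove (a) by induction on $|J|$. Let $s$ be a sink of the acyclic graph. The space $\{y:b_s\cdot y\in F^+\}$ contains $U_s$. The corresponding space for the limit is $\C^{\Lambda_s}$, so semicontinuity of dimension shows that it eventually equals $U_s$.

Let a bar denote projection along $b_s$ onto $\{x_s=0\}$. It is eventually injective on each $U_k$ with $k\ne s$. We claim:
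\begin{quote}
$(*)$ If $l\in U_k$ and $l'\in U_{k'}$ are distinct and $\bar l=\bar l'$, then both lie in $U_s$ and at least one lies in $C_s$.
\end{quote}
Indeed, $l-l'$ is a nonzero multiple of $b_s$, and $(l-l')\cdot(l+l')\in F^+$. So $l+l'\in U_s$. The vectors are not both in $U_s^0$, because $b_s\notin U_s^0$.

By $(*)$, the projected cells $\bar C_k$, $k\ne s$, are disjoint. The other hypotheses also pass to the projection. Induction gives (a) and (b) for the projected family. If $U_k^0\ne0$, the generic point of $\bar U_k^0$ lies in the cell of an earlier index $f(k)$. Call $k$ \emph{displaced} if $U_k^0\not\subseteq U_{f(k)}$. In that case a generic $l\in U_k^0$ differs from the vector $l'\in C_{f(k)}$ with $\bar l'=\bar l$. By $(*)$ and disjointness, $U_k^0\subseteq U_s$ and $l'\in U_s^0$.

If $U_s^0=0$, placing $s$ first proves (a). Otherwise, (b) puts the generic point of $\bar U_s=\bar U_s^0$ in some $\bar C_i$. Its lift to $C_i$ lies in $U_s$, and hence in $U_s^0$ by disjointness. Therefore $U_s^0\subseteq U_i$.

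No index on the chain $i,f(i),f^2(i),\ldots$ is displaced. Suppose $k$ is the first that is, and take $l,l'$ as above. We have $l'\in U_i$, and the only cell containing $l'$ is $C_{f(k)}$. So $l'$ passes down the chain into $U_k$. Injectivity on $U_k$ gives $l'=l$, a contradiction.

Now list this chain first, then $s$, and then the remaining indices. Keep the inductive order within the first and last groups. This order satisfies (a).
\end{proof}

Define
\[
\mathcal X=\{l\ne0:l^2\in F\},\qquad
\mathcal X_Z=\{l\in A_Z:\supp(l)\cap Z\text{ is a nonempty clique}\}.
\]
Let $c_Z\subseteq P_Z$ be the support of a generic vector of $N_Z$. In what follows, closures and connectedness of these sets refer to the Euclidean topology of $\C^p$.

\begin{proposition}[Decomposition by atoms]\label{prop:forest}
Generically, the following hold.
\begin{enumerate}
\item[(a)] $\mathcal X=\bigsqcup_Z\mathcal X_Z$. If $l\in\mathcal X_Z$ has support $c$, then $Z$ heads $c$ and $L(c)=A_Z\cap\C^c\subseteq\overline{\mathcal X_Z}$.
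\item[(b)] If $N_Z\ne0$, then $c_Z$ is headed by an atom $\sigma(Z)$, and $N_Z\subseteq A_{\sigma(Z)}$. The map $\sigma$ has no cycles.
\item[(c)] Let $\mathcal X_{\ge Z}$ be the union of the $\mathcal X_Y$ with $\sigma^t(Y)=Z$ for some $t\ge0$. It is open in $\mathcal X$, is a connected component of $\mathcal X\setminus N_Z$, and has closure $\mathcal X_{\ge Z}\cup N_Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use a sequence from Lemma~\ref{lem:limit}. For $j$ in an atom $Z$, put
\[
U_j=\spn\{b_i:i\in Z,\ i\le j\}\oplus N_Z,\qquad U_j^0=U_j\cap\{x_j=0\}.
\]
By \eqref{eq:atom}, $N_Z\to\C^{\Lambda_j\setminus Z}$. The $U_j$ thus converge to the coordinate spaces of the graph obtained from $G_\Lambda$ by replacing each strong component with a complete DAG. This graph is acyclic. Cells within one atom are disjoint. A vector in the cells of $j\in Z$ and $k\in Y\neq Z$ would force $j\in P_Y$ and $k\in P_Z$, contradicting simplicity. Finally,
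\[
F^+=\sum_Z(E_Z\cdot E_Z+E_Z\cdot N_Z)\supseteq F,
\]
and $F$ contains each $N_Z\cdot N_Z$ by Lemma~\ref{lem:contact}(a). Lemma~\ref{lem:order} therefore applies.

For the least vertex $j$ of $Z$, we have $U_j^0=N_Z$. For any other vertex, $U_j^0$ is the space of its predecessor in $Z$. The order from Lemma~\ref{lem:order} hence lists each atom increasingly. If $N_Z\ne0$, its generic point lies in the cell of a vertex preceding all of $Z$. Let $\sigma(Z)$ be the atom of that vertex. Then $\sigma$ has no cycles, and
\begin{equation}\label{eq:tri}
N_Z\subseteq A_{\sigma(Z)}\subseteq E_{\sigma(Z)}+E_{\sigma^2(Z)}+\cdots.
\end{equation}

By Lemma~\ref{lem:order}(b), each $l\in\mathcal X$ lies in some $A_Z\setminus N_Z$. Express $l^2$ in the basis $(b_i)_{i\in J}$. By \eqref{eq:atom} and \eqref{eq:tri}, its $Z\times Z$ block belongs to $F_Z$. So $\supp(l)\cap Z$ is a clique and $l\in\mathcal X_Z$. Conversely, $\mathcal X_Z\subseteq\mathcal X$ by \eqref{eq:atom} and Lemma~\ref{lem:contact}(a). The atom $Z$ heads every support occurring in $\mathcal X_Z$, so these sets are disjoint.

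For such a support $c$, \eqref{eq:atom} gives $A_Z\cap\C^c\subseteq L(c)$. The vectors with support exactly $c$ are dense in $L(c)$. They lie in $\mathcal X$, and hence in $\mathcal X_Z$. This completes (a) and (b).

The set $\mathcal X_Z$ is the union of the connected sets $L(c\cup P_Z)\setminus N_Z$ over nonempty cliques $c\subseteq Z$. Each contains $b_i$ for $i\in c$. Since $G[Z]$ is connected, so is $\mathcal X_Z$. Its closure is $\mathcal X_Z\cup N_Z$. If $N_Z\ne0$, this space meets $\mathcal X_{\sigma(Z)}$ and lies in its closure. Hence $\mathcal X_{\ge Z}$ is connected, avoids $N_Z$, and has the stated closure. The atoms outside it are closed under $\sigma$, so its complement is closed in $\mathcal X$. This proves (c).
\end{proof}

\subsection{Recovering one block}

\begin{proposition}[Common block]\label{prop:peel}
Let $J,J'$ be nonempty unions of blocks of simple graphs $G,H$, with $\mathcal V(G,J)=\mathcal V(H,J')$. Then some blocks $D\subseteq J$ and $D'\subseteq J'$ have the same level and isomorphic labeled graphs, and satisfy $\mathcal V(G,J\setminus D)=\mathcal V(H,J'\setminus D')$.
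\end{proposition}

\begin{proof}
Use primes for objects defined from $H$. The pairs $(K,W)$ with $K$ a smooth point of the common variety and $W$ normal there form an irreducible variety. Both $\mathcal N$ and $\mathcal N'$ dominate it. For generic $(Q,W)\in\mathcal N$, we can therefore choose a generic $(Q',W)\in\mathcal N'$ with $QQ^\top=Q'Q'^\top$. The two graphs then have the same spaces $L(S)$ and the same set $\mathcal X$.

\textbf{1. Removing exceptional subtrees.}
Always $N_Z\subseteq L(c_Z)$. Call $Z$ \emph{exceptional} if this inclusion is strict. Let $\mathcal X^0$ be obtained from $\mathcal X$ by removing $\mathcal X_{\ge Z}$ for every exceptional $Z$. It is nonempty, since it contains $\mathcal X_Z$ whenever $N_Z=0$. We show that it is the same for both graphs.

Let $Z$ be exceptional for $G$, put $c=c_Z$, and let $Y'$ be the atom of $H$ that heads $c$. We first note:
\begin{quote}
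$(**)$ No $u\in\mathcal X_{\ge Z}$ with $\supp(u)\supseteq c$ lies in $\mathcal X'_{Y'}$.
\end{quote}
Otherwise Proposition~\ref{prop:forest}(a), applied first to $H$ and then to $G$, would give
\[
L(c)\subseteq L(\supp u)\subseteq\mathcal X_{\ge Z}\cup N_Z.
\]
But $L(c)\subseteq\overline{\mathcal X_{\sigma(Z)}}$ avoids $\mathcal X_{\ge Z}$. This forces $L(c)=N_Z$, a contradiction.

Choose $l\in N_Z$ with support $c$, outside every space $N'_{Z'}$ that does not contain $N_Z$. Approximate $l$ by vectors of $\mathcal X_Z$. They eventually lie in the open set $\mathcal X'_{\ge Y'}$, but not in $\mathcal X'_{Y'}$, by $(**)$. A subsequence therefore lies in $\mathcal X'_{\ge Z'}$ for some $Z'$ with $\sigma'(Z')=Y'$. Its limit $l$ lies in $N'_{Z'}$, so $N_Z\subseteq N'_{Z'}$.

The connected set $\mathcal X'_{\ge Z'}$ avoids $N_Z$ and meets $\mathcal X_{\ge Z}$, so it is contained in $\mathcal X_{\ge Z}$. Taking closures gives $N'_{Z'}\subseteq\mathcal X_{\ge Z}\cup N_Z$. A generic vector of $N'_{Z'}$ lies in $\mathcal X'_{Y'}$ and has support containing $c$. By $(**)$, it lies in $N_Z$. Thus $N'_{Z'}=N_Z$, the atom $Z'$ is exceptional, and $\mathcal X'_{\ge Z'}=\mathcal X_{\ge Z}$. By symmetry, $\mathcal X^0$ is common to $G$ and $H$.

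\textbf{2. Ranks are constant on the remaining atoms.}
For $l\in\mathcal X$ with support $c$, and for an atom $Z$, put
\[
r(l)=|c|-\dim L(c),\qquad r_Z=|P_Z|-\dim N_Z.
\]
The function $r$ depends only on $W$. We claim that $r(l)=r_Z$ for $l\in\mathcal X_Z\subseteq\mathcal X^0$.

The map $\sigma$, the sets $c_Z$, and the list of exceptional atoms are generically constant. On $\mathcal X^0$, either $N_Z=0$ or $N_Z=A_{\sigma(Z)}\cap\C^{c_Z}$. By induction, $N_Z$ depends only on the columns in $\sigma(Z),\sigma^2(Z),\ldots$. The vectors $(b_i)_{P_Z}$, $i\in Z$, are therefore generic relative to $N_Z$.

Let $R=P_Z\setminus c$. The space $L(c)$ is the kernel of the restriction map
\[
\spn\{b_i:i\in c\cap Z\}\oplus N_Z\longrightarrow\C^R.
\]
The vector $l$ gives a nontrivial dependence among the images of these $b_i$ modulo the image of $N_Z$. Generic vectors in a vector space are dependent only if they span it. The restriction map is thus onto, and counting dimensions gives $r(l)=r_Z$.

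Applying the claim to a generic vector of a nonzero $N_Z$, with $\mathcal X_Z\subseteq\mathcal X^0$, gives
\begin{equation}\label{eq:mono}
r_{\sigma(Z)}=|c_Z|-\dim N_Z\le r_Z,\qquad\text{with equality exactly when }c_Z=P_Z.
\end{equation}

\textbf{3. A component of minimum rank is a block.}
Let $\mu$ be the minimum of $r$ on $\mathcal X^0$, and let $\mathcal X^*$ be a connected component of $\{l\in\mathcal X^0:r(l)=\mu\}$. By Steps~1 and~2, this description does not depend on the graph. By \eqref{eq:mono} and Proposition~\ref{prop:forest}(c), $\mathcal X^*=\bigcup_{Z\subseteq D}\mathcal X_Z$ for the following set $D$. It starts with an atom $Z_0$ satisfying $N_{Z_0}=0$ and $|P_{Z_0}|=\mu$. It then includes, recursively, every atom $Z$ with $\sigma(Z)\subseteq D$ and $c_Z=P_Z$. Such atoms are never exceptional. We show that $D$ is a block of level $\mu$.

Let $Z$ be any attached atom and $Y=\pi(Z)$. By \eqref{eq:atom}, the space $A_Y\cap\C^{P_Z}$ lies in $N_Z$ and has dimension at least $|P_Z|-r_Y$. So $r_Z\le r_Y$. A root satisfies $r_Z\le|P_Z|=m(Z)$, and therefore $r_Z\le m(Z)$ for every atom. Since $r_{Z_0}=|P_{Z_0}|$, the atom $Z_0$ is a root of level $\mu$. Every other atom $Z\subseteq D$ has $\pi(Z)=\sigma(Z)$ and $|P_Z|=\mu+\dim N_Z>\mu$. Inductively it is attached and lies in the block of $Z_0$.

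Conversely, let $Z$ be attached to $Y\subseteq D$. The space $A_Y\cap\C^{P_Z}\subseteq\overline{\mathcal X_Y}$ has dimension at least $|P_Z|-\mu>0$. Its generic vector lies in $\mathcal X^*$ and has some support $c\subseteq P_Z$. The space is contained in $L(c)$, which has dimension $|c|-\mu$. Hence $c=P_Z$. Therefore $c_Z=P_Z$, $\sigma(Z)=Y$, and $Z\subseteq D$.

So $D$ is a block. In the same way, $\mathcal X^*$ determines a block $D'$ of $H$ of level $\mu$.

\textbf{4. The component determines the block graph.}
Lift each $l\in\overline{\mathcal X_Z}$, for $Z\subseteq D$, to a vector $\tilde l$ on $Z\cup\widetilde P_Z$ using the labels. By the definition of $\widetilde P_Z$, the lifts for an attached $Z$ and for $\pi(Z)$ agree on $N_Z$. They thus define a continuous map on $\mathcal X^*$. For $v\in V(\Gamma_D)$, put $O_v=\{l\in\mathcal X^*:\tilde l_v\ne0\}$. For each label $x$, the set $\{l\in\mathcal X^*:l_x\ne0\}$ is the disjoint union of the open sets $O_v$ with $v$ labeled $x$.

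Each $O_v$ is nonempty and connected. Indeed, it meets $\mathcal X_Z$ exactly when $v\in Z\cup\widetilde P_Z$. The intersection is a union of complex subspaces $L(c\cup P_Z)$ with proper subspaces removed. If $v\in Z$, all these connected pieces contain $b_v$. If $v\in\widetilde P_Z$, they are linked through the vectors $b_i$, which have no zero entry on $P_Z$. If $v\in\widetilde P_Z$ and $Z$ is attached, their closures also contain a generic point of $N_Z$, which lies in $O_v\cap\mathcal X_{\pi(Z)}$. Following $\pi$ thus connects every piece to the atom containing $v$, or to the root if $v\in\widetilde P$.

The vertices labeled $x$ therefore correspond to the connected components of $\{l\in\mathcal X^*:l_x\ne0\}$. Moreover, $O_v$ meets $O_w$ exactly when $v,w\in c\cup\widetilde P_Z$ for some atom $Z$ and nonempty clique $c\subseteq Z$. For $v\neq w$, this is adjacency in $\Gamma_D$. Hence $\mathcal X^*$ determines the labeled graph, and $\Gamma_D$ is isomorphic to $\Gamma_{D'}$.

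\textbf{5. Removing the block.}
By \eqref{eq:tri}, the span of $\mathcal X^*$ is the column space of both $Q_{\cdot D}$ and $Q'_{\cdot D'}$. The matrices $Q,Q'$ have full column rank, so $Q'=QU$ for a square $U$ with $UU^\top=I$. This $U$ maps $\C^{D'}$ onto $\C^D$, and hence maps their orthogonal complements onto each other. Thus
\[
\sum_{j\in J\setminus D}q_j^2=\sum_{j\in J'\setminus D'}q_j'^2.
\]
There are finitely many pairs $(D,D')$, so one pair works for a Zariski-dense set of $Q$. For that pair, $\mathcal V(G,J\setminus D)\subseteq\mathcal V(H,J'\setminus D')$. Both varieties are irreducible, and their dimensions agree by \eqref{eq:count}. They are equal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:final}

Section~2 shows that (i) implies (ii), and Appendix~\ref{app:suff} shows that (iii) implies (i). Assume (ii). Admissible real parameters are Zariski dense in the complex parameter space, and matrix inversion is birational. Hence $\mathcal V(G,[p])=\mathcal V(H,[p])$. Apply Proposition~\ref{prop:peel} repeatedly. The two graphs run out of blocks together, since the remaining varieties have equal dimensions. This proves (iii).

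Lemma~\ref{lem:atoms} and Section~\ref{sec:sig} construct the signature in polynomial time. To compare two block graphs, first compare their multisets of labels. A label-preserving bijection then involves one binary choice for each repeated label. Preserving the adjacency or nonadjacency of a pair constrains at most two choices. Isomorphism is therefore an instance of 2-satisfiability, and at most $p^2$ such tests compare two signatures. \qed

\subsection{Proof of Corollary~\ref{cor:learn}}

There are finitely many candidates, and $V(G)$ is irreducible. So for almost all parameters, the true covariance $\Sigma^*$ lies in $V(H)$ only if $V(G)\subseteq V(H)$.

We use the closure-selection theorem of \citet[Section~4.1]{khorasani}, whose proof applies to any finite candidate class containing the reference graph $G$. It says that, with probability tending to one, every minimizer $H$ has $\Sigma^*\in\overline{\M(H)}$ and $|E(H)|\le|E(G)|$. Then $V(G)\subseteq V(H)$ and $\dim V(H)\le\dim V(G)$. The two irreducible sets are equal, and Theorem~\ref{thm:main} applies. \qed

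\subsection{Proof of Theorem~\ref{thm:ident}}

Take $J=[p]$ and a generic $(Q,W)$. Then $K=QQ^\top$ is a smooth point with tangent space $T_Q$. Any other factor $Q'$ with the same supports satisfies $T_{Q'}\subseteq T_Q$. Hence $q_j'\in L_j\subseteq A_Z$ for $j\in Z$.

The columns of each factor are orthonormal for the bilinear form $K^{-1}$. Suppose the two factors have the same column spaces on $\sigma(Z),\sigma^2(Z),\ldots$. For $j\in Z$, the vector $q_j'$ is orthogonal to these spaces, so \eqref{eq:tri} gives $q_j'\in E_Z$. By induction, $E_Z$ is the same for all factors. For a singleton atom this means $q'_j=\pm q_j$, which determines its coefficients and noise variance.

Now let $Z$ be an atom with more than one vertex. It contains a directed cycle of length at least three. Let $\Pi$ be the $Z\times Z$ adjacency matrix of that cycle, and take any admissible $Q$ with $Q_{ZZ}$ near $I-2\Pi$. Then $Q_{ZZ}Q_{ZZ}^\top$ is dominant, since $5>2+2$. Lemma~\ref{lem:dom} provides a dominant factor $Q_{ZZ}U$ with the supports of $G[Z]$, where $U$ is orthogonal. Replacing $Q_{\cdot Z}$ by $Q_{\cdot Z}U$ preserves $K$. It also preserves all supports, because the outside parents are shared. The cycle coefficients now have absolute value below one, whereas they were near two. Identifiability thus fails on an open set. \qed

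\section{Scope of the characterization: proof of Proposition~\ref{prop:nontrans}}\label{app:scope}

\paragraph{Latent confounders.}
Let $G_1$ have nine observed variables and no edges between them. Give it four latent variables with the following child sets, and call the listed pairs \emph{reserved}.
\[
\begin{array}{c|l|l}
\text{loadings}&\text{children}&\text{reserved pairs}\\\hline
a&1,2,3,4,6&13,\ 24,\ 34,\ 36,\ 46\\
b&1,2,5,7,8&12,\ 25,\ 57,\ 78,\ 18\\
c&6,7,9&67,\ 69,\ 79\\
d&4,5,9&45,\ 49,\ 59
\end{array}
\]
Add one latent variable with two children for each unreserved pair. Absorb all latent variances into the loadings.

In each row, the reserved pairs form a connected spanning graph with exactly one cycle, of odd length. The corresponding products of loadings are therefore algebraically independent. Each reserved covariance equals its product, except that $\Sigma_{12}=b_1b_2+a_1a_2$. The other entries can be varied through their own latent variables or noise variances. Hence $\dim\M(G_1)=45$, and $G_1$ is quasi-equivalent to a complete DAG.

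Consider the nonzero polynomial
\[
f=(\Sigma_{12}\Sigma_{34}-\Sigma_{13}\Sigma_{24})\,\Sigma_{36}\Sigma_{46}\,\Sigma_{25}\Sigma_{57}\Sigma_{78}\Sigma_{18}\,\Sigma_{67}\Sigma_{69}\Sigma_{79}\,\Sigma_{45}\Sigma_{49}\Sigma_{59}.
\]
On $\M(G_1)$ its first factor is $a_3a_4b_1b_2$, so
\[
f=(a_3a_4a_6\,b_1b_2b_5b_7b_8\,c_6c_7c_9\,d_4d_5d_9)^2\ge0.
\]
Obtain $G_2$ by exchanging the labels $2,3$ and the labels $5,6$. This negates the first factor of $f$ and permutes the others. So $f\le0$ on $\M(G_2)$. Both families have dimension $45$, but their intersection lies in the hypersurface $f=0$.

\paragraph{Reciprocal edges.}
In each $G_i$, turn every latent variable into an observed vertex and reverse its edges. Then add an edge from each of these new vertices to every other vertex. In \eqref{eq:prec}, the principal submatrix of $K$ on the original nine vertices now has the form that $\Sigma$ had above. The remaining rows of $Q$ are unrestricted, so the remaining entries of $K$ can be varied freely. Both families are again full-dimensional. The polynomial $f(K)$ is nonnegative on one and nonpositive on the other. \qed

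\section{Related work}\label{app:related}

\paragraph{Equivalence of cyclic Gaussian models.}
\citet{richardson} decides Markov equivalence of cyclic graphs, which compares only conditional independences. \citet{ghassami} work with the factorization \eqref{eq:prec} and give a criterion for distribution equivalence by sequences of support rotations, tested by search. They do not characterize quasi-equivalence. \citet{amendola} give equal skeletons and collider triples as a sufficient condition for equivalence of simple mixed graphs, and ask for broader conditions. \citet{johnson} prove that equal characteristic imsets suffice for directed graphs. These two conditions give equality of Euclidean closures, which is stronger than overlap, but neither is necessary.

\paragraph{Other model classes.}
Algebraic equivalence was introduced by \citet{om}. \citet{ommen} gives a randomized polynomial-time test for bow-free acyclic mixed graphs. \citet{dai} characterize equivalence with cycles and latent variables under non-Gaussian noise, where the rotational ambiguity of \eqref{eq:prec} is absent.

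\paragraph{Parameter identifiability.}
\citet{dfs} show that a single directed cycle generically has two parameter values per covariance matrix. \citet{boush} describe the possible alternative edge weights. Theorem~\ref{thm:ident} identifies nonsingleton atoms as the only source of such ambiguity in simple directed graphs.

\paragraph{Techniques.}
Lemma~\ref{lem:contact}(a) is an instance of the classical linearity of contact loci. Using a generic normal vector to constrain all decompositions of a point follows the weak defectivity method of \citet{cc} and the stress matrices of \citet{connelly}. Lemma~\ref{lem:order} is modeled on the linearly joined subspace arrangements of \citet{eghp}. The matrices attached to a block are Gram matrices of orthogonal representations, whose relation to vertex connectivity is due to \citet{lss}. Lemma~\ref{lem:dom} is a cyclic analogue of incomplete Cholesky factorization for diagonally dominant matrices \citep{manteuffel}.

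\end{document}
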